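\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\av}[1]{\langle #1\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
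\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[High derivatives of random polynomials]{Roots of high derivatives of random polynomials: fluctuations in sublinear degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Arizmendi, Campbell and Fujie gave a central limit theorem for the roots of the $(N-\ell)$-th derivative of a degree $N$ polynomial with iid real roots of mean zero and variance one. They take $\ell$ fixed and assume moments of all orders. We prove such a theorem for every $\ell=o(N)$ under a finite fourth moment, which is necessary when $\ell\ge2$. It holds uniformly over the bulk. It holds uniformly over all $\ell$ roots if, with probability tending to one, the original roots are bounded by $\delta\sqrt{N/\ell}$ for a fixed $\delta<1$, and the constant $1$ cannot be increased. For $\ell=o(\sqrt N)$ the centering has a closed form, with a third moment term that is missing from the fixed degree theorem. For power tails of index $\alpha\in(2,4)$, we show that the bulk fluctuations change from stable to Gaussian at $\ell\asymp N^{1-2/\alpha}$. The proofs rest on estimates, uniform in the degree, for the derivatives of the new roots with respect to the old ones.
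\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the fluctuations of the individual roots that remain after most roots of a random polynomial have been removed by differentiation. Let $X,X_1,X_2,\dots$ be iid real random variables whose law $\mu$ has mean $0$ and variance $1$. These assumptions are in force throughout. Set
\[
p_N(x)=\prod_{j=1}^N(x-X_j),\qquad \bar X=\frac1N\sum_{j=1}^NX_j .
\]
For $1\le\ell\le N$, let $\zeta_1\ge\dots\ge\zeta_\ell$ be the roots of $p_N^{(N-\ell)}$, and define
\begin{equation}\label{eq:z}
z_i=\sqrt N(\zeta_i-\bar X),\qquad \tilde p_{\ell,N}(x)=\prod_{i=1}^\ell(x-z_i).
\end{equation}

When $\ell$ is proportional to $N$, the empirical measure of the $\zeta_i$ is described by a free convolution power of $\mu$ \cite{HK,AGP,JKM}. Complex roots are treated in \cite{J,OR}. The recent preprint \cite{JM} studies fluctuations in the exponential profile framework of \cite{JKM}; we do not use it and have not made a detailed comparison. For fixed $\ell$, Hoskins and Steinerberger \cite{HS} showed that $\tilde p_{\ell,N}$ tends to the monic Hermite polynomial $\He_\ell$, and two moments suffice for this \cite{COR}. Write $h_1>\dots>h_\ell$ for the roots of $\He_\ell$ and $m_k(\mu)$ for the moments of $\mu$. Our starting point is the following result.

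\begin{proposition}[Arizmendi, Campbell and Fujie {\cite[Theorem 2.1]{ACF}}]\label{prop:ACF}
Suppose that $\mu$ has moments of all orders and $m_3(\mu)=0$. For fixed $\ell$,
\[
\sqrt N\,(z_i-h_i)_{i\le\ell}\Rightarrow \tfrac12\sqrt{m_4(\mu)-1}\;Z\,(h_i)_{i\le \ell},
\]
where $Z$ is a standard Gaussian variable.
\end{proposition}

The covariance is written in \cite{ACF} through a Vandermonde matrix, and reduces to the rank one form above. The hypothesis $m_3(\mu)=0$ does not appear there, but it is needed when $\ell\ge3$; see Remark \ref{rem:skew}. We improve Proposition \ref{prop:ACF} as follows.
\begin{enumerate}
\item We allow every $\ell=o(N)$ and assume only four moments. A single asymptotically Gaussian variable drives all the bulk roots simultaneously. Under a tail condition it drives all $\ell$ roots, including the extreme ones (Theorem \ref{thm:clt}). The moment assumption, the constant in the tail condition and the range $\ell=o(N)$ are optimal in the sense of Theorem \ref{thm:sharp}.
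\item We expand each root around the corresponding Hermite root for deterministic real-rooted polynomials that satisfy a Lindeberg condition and have no large roots. The constants depend on neither $\ell$ nor $N$ (Theorem \ref{thm:det}).
\item For power tails of index $\alpha\in(2,4)$ and $\ell=o(N)$, we find the joint limit laws of bulk roots (Theorem \ref{thm:heavy}).
\end{enumerate}

The proof in \cite{ACF} applies the Delta method to $\ell$ finite free cumulants, and gives no control as $\ell$ grows. We instead estimate every entry of the Jacobian $\partial\zeta_i/\partial X_j$ and integrate along a path of root configurations. Jacobians of root maps were used by Garza-Vargas, Srivastava and Stier \cite{GSS} to prove information inequalities, and a linearization around Hermite roots appears in the work of Gorin and Kleptsyn \cite{GK}. In the bulk we use a saddle point argument of Plancherel--Rotach type, as Major \cite{M} did for elementary symmetric polynomials and Campbell and Jalowy \cite{CJ} did for the global and local root distribution of Appell polynomials. To reach the edge we use a compactness argument for Newton's identities.

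\subsection{Notation and basic facts about the root map}
We write $\Rightarrow$ for convergence in distribution, and $o_\P$, $O_\P$ for orders in probability. The degree $\ell$ may depend on $N$. Put
\[
\theta=\sqrt{\ell/N},\qquad b_i=h_i/\sqrt\ell,\qquad I_\delta=\{i:|b_i|\le2\delta\}\quad(0<\delta<1).
\]
We use the classical facts that $\He_\ell'=\ell\He_{\ell-1}$, that $|h_i|\le2\sqrt{\ell-1}$, that $\sum h_i^2=\ell(\ell-1)$, and that the empirical measure of the $b_i$ tends to the semicircle law on $[-2,2]$ as $\ell\to\infty$.

Operations on vectors $\bx\in\R^N$ are coordinatewise. Let $\av{\bx}=\frac1N\sum x_j$, $m_k(\bx)=\av{\bx^k}$ and $\sigma(\bx)^2=m_2(\bx)-m_1(\bx)^2$. Call $\bx$ \emph{standard} if $m_1(\bx)=0$ and $m_2(\bx)=1$, and let $\hat\bx=(\bx-\av\bx)/\sigma(\bx)$. Our small parameter is
\[
\eta(\bx)=\av{\bx^2\min(\theta|\bx|,1)}.
\]
It increases with each $|x_j|$, and $\eta(\bx+\by)\le8\eta(\bx)+8\eta(\by)$. If $\bx$ is standard, then $\av{\bx^2\mathbf 1_{|\bx|\ge1/2}}\ge3/4$. Together with the Cauchy--Schwarz inequality, this gives
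\begin{equation}\label{eq:eta}
\theta/3\le\eta(\bx)\le\theta\sqrt{m_4(\bx)}.
\end{equation}

Let $e_k$ be the elementary symmetric polynomials, with $e_0=1$ and $e_k=0$ for $k<0$. The $(N-\ell)$-th derivative of $\prod_j(z-x_j)$ is $(N-\ell)!\,e_\ell(z-\bx)$. Its roots $\zeta_1(\bx)\ge\dots\ge\zeta_\ell(\bx)$ are continuous symmetric functions of $\bx$, and $\zeta_i(a\bx+c)=a\zeta_i(\bx)+c$ for $a>0$. Where $\zeta_i$ is a simple root it is smooth, and we set $\bw=N\nabla\zeta_i$. This vector takes the same value at $\bx$ and at $\hat\bx$. Differentiating in $c$ and $a$ gives
\begin{equation}\label{eq:euler}
\av{\bw}=1,\qquad\av{\bw\bx}=\zeta_i(\bx).
\end{equation}

\section{Main results}

\subsection{Central limit theorems in growing degree}
We center the roots by applying the construction \eqref{eq:z} to the quantiles of $\mu$. With $F$ the distribution function of $\mu$, let
\[
q_j=\inf\Big\{t:F(t)\ge\frac{j-1/2}{N}\Big\}\quad(1\le j\le N),\qquad
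\gamma_i=\sqrt N\big(\zeta_i(\bq)-\av\bq\big).
\]
Let $\xi_N=N^{-1/2}\sum_{j\le N}(X_j^2-1)$. If $m_4(\mu)<\infty$, then $\xi_N\Rightarrow\sqrt{m_4(\mu)-1}\,Z$.

\begin{theorem}\label{thm:clt}
Assume $m_4(\mu)<\infty$ and $\ell=o(N)$.
\begin{enumerate}
\item Let $J=I_\delta$ for any fixed $\delta\in(0,1)$. Then $\max_{i\in J}|\gamma_i-h_i|=O(\ell/\sqrt N)$ and
\begin{equation}\label{eq:clt}
\max_{i\in J}\bigg|\sqrt{\frac N\ell}\,(z_i-\gamma_i)-\frac{b_i}2\,\xi_N\bigg|\to0\quad\text{in probability.}
\end{equation}
\item Both conclusions hold with $J=\{1,\dots,\ell\}$ if, for some $\delta\in(0,1)$,
\begin{equation}\label{eq:tail}
N\,\P\big(|X|>\delta\sqrt{N/\ell}\big)\to0.
\end{equation}
\item If $\ell=o(\sqrt N)$, then \eqref{eq:tail} is automatic, and \eqref{eq:clt} also holds with $J=\{1,\dots,\ell\}$ when $\gamma_i$ is replaced by
\[
h_i+\frac{m_3(\mu)}{3\sqrt N}\,(h_i^2-\ell+1).
\]
\end{enumerate}
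\end{theorem}

For fixed $\ell$ we obtain corrected forms of \cite[Theorems 2.1 and 2.3]{ACF} under four moments.

\begin{corollary}\label{cor:fixed}
If $m_4(\mu)<\infty$ and $\ell$ is fixed, then
\begin{align*}
\sqrt N\,(z_i-h_i)_{i\le\ell}&\Rightarrow\Big(\tfrac12\sqrt{m_4(\mu)-1}\,Zh_i+\tfrac13m_3(\mu)(h_i^2-\ell+1)\Big)_{i\le\ell},\\
\sqrt N\,(\tilde p_{\ell,N}-\He_\ell)&\Rightarrow-\tfrac12\sqrt{m_4(\mu)-1}\,Z\He_\ell''-\tfrac13m_3(\mu)\He_\ell''',
\end{align*}
where the second limit refers to the vector of coefficients.
\end{corollary}

\begin{remark}\label{rem:skew}
The third moment term can be checked by hand. One has
\[
\sqrt N\,\tilde p_{3,N}(0)=-\frac{2N}{(N-1)(N-2)}\sum_{j=1}^N(X_j-\bar X)^3\to-2m_3(\mu),
\]
whereas \cite[Theorem 2.3]{ACF} gives the limit $0$. The term is lost between (3.12) and (3.13) of \cite{ACF}, where $\sqrt N$ times the third cumulant tends to $\ell^2m_3(\mu)$.
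\end{remark}

Each restriction in Theorem \ref{thm:clt} has a converse.

\begin{theorem}\label{thm:sharp}
Let $g_1,\dots,g_\ell$ be any deterministic numbers depending on $N$.
\begin{enumerate}
\item If $2\le\ell\le N$ and $\sqrt{N/\ell}\,\max_i|z_i-g_i|$ is tight, then $m_4(\mu)<\infty$.
\item If $\ell=o(N)$ and $\max_i|z_i-h_i|=o_\P(\sqrt\ell)$, then \eqref{eq:tail} holds for every $\delta>1$.
\item Suppose that $m_4(\mu)<\infty$, that the support of $\mu$ has at least four points, and that $\limsup\ell/N>0$. Then \eqref{eq:clt} fails for $J=\{1,\dots,\ell\}$, even with $g_i$ in place of $\gamma_i$.
\end{enumerate}
\end{theorem}

The conclusions of Theorem \ref{thm:clt}(2) imply the hypothesis of Theorem \ref{thm:sharp}(2), so the threshold is $\delta=1$. It is analogous to the transition of Baik, Ben Arous and P\'ech\'e \cite{BBP}. We do not describe the fluctuations of the extreme roots at or beyond this threshold.

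\begin{example}
Let $\ell=o(N)$. The conclusions of Theorem \ref{thm:clt}(2) hold in the following ranges.
\begin{enumerate}
\item For compactly supported $\mu$, they always hold.
\item For Gaussian $\mu$ and fixed $\eps>0$, they hold if $\ell\le(1-\eps)N/(2\log N)$, and they cannot both hold if $\ell\ge(1+\eps)N/(2\log N)$.
\item If $\P(|X|>t)\asymp t^{-\alpha}$ with $\alpha>4$, they hold if and only if $\ell=o(N^{1-2/\alpha})$.
\end{enumerate}
\end{example}

\subsection{A deterministic expansion}

\begin{theorem}\label{thm:det}
For each $\delta\in(0,1)$ there are $\eta_0,C>0$ such that the following holds for all $1\le i\le \ell\le N$ and all standard $\bx\in\R^N$ with $\eta(\bx)\le\eta_0$.
\begin{enumerate}
\item If $i\in I_\delta$ or $\theta\|\bx\|_\infty\le\delta$, then $|\sqrt N\zeta_i(\bx)-h_i|\le C\sqrt\ell\,\eta(\bx)$.
\item If $\theta\|\bx\|_\infty\le\delta$, then
\[
\Big|\sqrt N\zeta_i(\bx)-h_i-\frac{m_3(\bx)}{3\sqrt N}(h_i^2-\ell+1)\Big|\le C\,m_4(\bx)\frac{\ell^{3/2}}N .
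\]
\end{enumerate}
\end{theorem}

\subsection{Fluctuations for roots without a fourth moment}
Suppose now that
\begin{equation}\label{eq:power}
\lim_{t\to\infty}t^\alpha\,\P(\pm X>t)=A_\pm\in[0,\infty),\qquad A_++A_->0,\qquad 2<\alpha<4.
\end{equation}
Let $\nu$ be the measure on $\R\setminus\{0\}$ with $\nu(\{u:\pm u>t\})=A_\pm t^{-\alpha}$ for $t>0$. Let $\mathcal P_\Lambda$ be the compensated Poisson random measure of intensity $\Lambda\nu$. For $|b|<2$ put
\[
\Psi_b(u)=\int_0^u\Big(\frac1{1-bv+v^2}-1\Big)\dd v .
\]

\begin{theorem}\label{thm:heavy}
Assume \eqref{eq:power}, $\ell=o(N)$, and $\Lambda_N:=N(\ell/N)^{\alpha/2}\to\Lambda\in[0,\infty]$. There are deterministic $\gamma_i^*$ for which the following limits hold, jointly for any finite number of index sequences $i=i_N$ with $b_i\to b\in(-2,2)$.
\begin{enumerate}
\item If $\Lambda=0$, then $\Lambda_N^{-2/\alpha}\sqrt\ell\,(z_i-\gamma_i^*)\Rightarrow\frac b2\int u^2\,\mathcal P_1(\dd u)$. The integral is $\alpha/2$-stable.
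\item If $0<\Lambda<\infty$, then $\sqrt\ell\,(z_i-\gamma_i^*)\Rightarrow\int\Psi_b\,\dd\mathcal P_\Lambda$.
\item If $\Lambda=\infty$, then $\Lambda_N^{-1/2}\sqrt\ell\,(z_i-\gamma_i^*)\Rightarrow\mathcal G(b)$, where $\mathcal G$ is the centered Gaussian process with covariance $\int\Psi_b\Psi_{b'}\,\dd\nu$.
\end{enumerate}
\end{theorem}

\begin{remark}
The rational functions $\Psi_b'$ have distinct poles, so they are linearly independent. Hence $\mathcal G$ has infinite rank, whereas the limit in Theorem \ref{thm:clt} has rank at most one. Gaussian limits on a scale depending on $\alpha\in(2,4)$ are also known for linear statistics of Wigner matrices \cite{BGM}.
\end{remark}

\section{Proof of Theorem \ref{thm:det}}

In this section all constants depend only on $\delta$. We start with two lemmas on elementary symmetric polynomials. For $\bu\in\R^N$ put
\[
c_k=e_k(\bu),\qquad P_r=\frac1\ell\sum_ju_j^r,\qquad
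\lambda=|P_2-1|+\frac1\ell\sum_ju_j^2\min(|u_j|,1).
\]
Let $\bu^{(j)}$ be $\bu$ with its $j$-th coordinate deleted, so that
\begin{equation}\label{eq:delete}
e_k(\bu^{(j)})=c_k-u_je_{k-1}(\bu^{(j)}).
\end{equation}
When $c_{\ell-1}\ne0$, write $\rho_r=c_{\ell-1-r}/c_{\ell-1}$ and $W_j=e_{\ell-1}(\bu^{(j)})/c_{\ell-1}$.

\begin{lemma}\label{lem:edge}
Suppose $\|\bu\|_\infty\le\delta$ with $\delta\in(0,1)$, and let $C_0=1/(\delta(1-\delta))$.
\begin{enumerate}
\item If $1\le k\le\ell(P_1-1-C_0\lambda)$, then $1=c_0\le c_1\le\dots\le c_k$.
\item There are $\lambda_0,C>0$ such that, if $\lambda\le\lambda_0$ and $c_\ell=0$, then $c_{\ell-1}\ne0$, $|P_1|\le3$, and
\begin{gather*}
|W_j-1+\rho_1u_j-\rho_2u_j^2|\le C|u_j|^3,\\
|\rho_1-P_1|+|\rho_2-(P_1^2-1+1/\ell)|\le C\lambda .
\end{gather*}
\end{enumerate}
\end{lemma}

\begin{proof}
Newton's identities read $\frac k\ell c_k=\sum_{r\ge1}(-1)^{r-1}P_rc_{k-r}$ for all $k\in\Z$. Since $|P_2-1|\le\lambda$ and $|P_r|\le\lambda\delta^{r-3}$ for $r\ge3$,
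\begin{equation}\label{eq:newton}
\Big|\frac k\ell c_k-P_1c_{k-1}+c_{k-2}\Big|\le\lambda\sum_{r\ge2}\delta^{r-3}|c_{k-r}|.
\end{equation}
If $c_0\le\dots\le c_{k-1}$, this gives $\frac k\ell c_k\ge(P_1-1-C_0\lambda)c_{k-1}$. Part (1) follows by induction.

Now let $c_\ell=0$. Part (1), applied to $\pm\bu$, gives $|P_1|<2+C_0\lambda$. Put $K=\delta^{-1/2}$. We claim that, for small $\lambda$,
\begin{equation}\label{eq:claim}
\max_{0\le k\le\ell}K^k|c_k|\le CK^{\ell-1}|c_{\ell-1}|.
\end{equation}
Let $k_*\le\ell-1$ attain the maximum, which is at least $c_0=1$. Put $n=\ell-k_*$ and $v_m=c_{k_*-m}/c_{k_*}$. By maximality, \eqref{eq:newton} and $\delta K<1$, for every $m\ge-n$ we have
\begin{equation}\label{eq:v}
|v_m|\le K^m,\qquad v_{m+2}=P_1v_{m+1}-\frac{k_*-m}\ell\,v_m+O(\lambda K^m).
\end{equation}
Also $v_0=1$ and $v_{-n}=0$.

If the claim is false, there is a sequence of triples $(N,\ell,\bu)$ with $\lambda\to0$ and $K^{n-1}v_{1-n}\to0$. Changing the sign of $\bu$ and passing to a subsequence, we may assume that $P_1\to b\in[0,2]$, that $k_*/\ell\to\tau\in[0,1]$, and that $n$ is constant or tends to infinity.

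If $n$ is constant, then $v_{-n}=0$ and $v_{1-n}\to0$. Finitely many steps of \eqref{eq:v} give $v_0\to0$, a contradiction.

If $n\to\infty$, then $\ell\to\infty$. Along a further subsequence, $v$ converges pointwise to a nonzero solution on $\Z$ of $v_{m+2}=bv_{m+1}-\tau v_m$ with $|v_m|\le K^m$. Any solution on $\Z$ is a combination of the sequences $t^m$, and $mt^m$ for a double root, where $t$ runs over the nonzero roots of $t^2-bt+\tau$. Since the bound holds in both directions, some root has modulus $K$. Nonreal roots have modulus $\sqrt\tau\le1$, and real roots are nonnegative. So $K$ itself is a root, and
\[
b-1-\tau=(K-1)(K+1-b)>0.
\]
Thus $k_*+1\le\ell(P_1-1-C_0\lambda)$ eventually. Part (1) then gives $v_{-1}\ge1$, contradicting $|v_{-1}|\le1/K$. This proves \eqref{eq:claim}.

It follows that $c_{\ell-1}\ne0$ and $|\rho_r|\le CK^r$. By \eqref{eq:delete}, $W_j=\sum_{r\ge0}\rho_r(-u_j)^r$. As $K|u_j|\le\sqrt\delta$, the estimate for $W_j$ follows. The estimates for $\rho_1$ and $\rho_2$ follow from \eqref{eq:newton} with $k=\ell$ and $k=\ell-1$.
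\end{proof}

The next lemma allows arbitrarily large coordinates, provided that $|P_1|$ stays below $2$.

\begin{lemma}\label{lem:bulk}
For $\delta\in(0,1)$ there are $\lambda_0,C>0$ and a nondecreasing function $\eps$ with $\eps(0+)=0$ such that the following holds. If $\lambda\le\lambda_0$, $|P_1|\le2\delta$ and $c_\ell=0$, then $c_{\ell-1}\ne0$ and
\begin{gather*}
|\rho_1|+|W_j|\le C,\qquad|W_j-1+\rho_1u_j|\le Cu_j^2,\\
\Big|W_j-\frac1{1+P_1u_j+u_j^2}\Big|\le\eps(\lambda)\min(|u_j|,1).
\end{gather*}
\end{lemma}

\begin{proof}
By a subsequence argument, it suffices to prove the bounds, with $O(1)$ for $C$ and $o(1)$ for $\eps(\lambda)$, along any sequence such that $\lambda\to0$, $P_1\to b$, and $\ell$ is constant or tends to infinity. If $\ell$ is constant, then $\|\bu\|_\infty\to0$ and the bounds follow from Lemma \ref{lem:edge}(2).

Let $\ell\to\infty$. Write $b=2\cos\phi$ with $0<\phi<\pi$, and $\omega=e^{\ii\phi}$. On the upper half-plane define
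\[
S(t)=\frac1\ell\sum_k\log(1+u_kt)-\log t,\qquad S_\infty(t)=bt-\frac{t^2}2-\log t.
\]
For real $u$ we have $|1+ut|\ge\max(|u|,1/|t|)\im t$. Hence
\[
\log(1+ut)=ut-u^2t^2/2+O\big(u^2\min(|u|,1)\big)
\]
locally uniformly in $t$, and so $S\to S_\infty$ locally uniformly. Since $S_\infty'(\omega)=0$, Hurwitz's theorem gives a zero $t_*=Re^{\ii\psi_*}$ of $S'$ with $t_*\to\omega$. The second derivative of $\psi\mapsto S(Re^{\ii\psi})$ at $\psi_*$ tends to $\omega^2-1$, whose real part is $-2\sin^2\phi$. Fix a small $\kappa>0$ such that, eventually, this second derivative has real part at most $-\sin^2\phi$ for $|\psi-\psi_*|\le\kappa$.

Set $u_0=0$ and $\bu^{(0)}=\bu$. For $0\le j\le N$ and $0\le r\le3$, Cauchy's formula gives
\[
e_{\ell-r}(\bu^{(j)})=\re\frac1\pi\int_0^\pi e^{\ell S(t)}\frac{t^r}{1+u_jt}\,\dd\psi,\qquad t=Re^{\ii\psi}.
\]
The functions $t^r/(1+ut)$, $u\in\R$, are uniformly bounded and uniformly Lipschitz on compact subsets of the upper half-plane. Substitute $\psi=\psi_*+v/\sqrt\ell$ and use dominated convergence. Uniformly in $j$, the arc $|\psi-\psi_*|\le\kappa$ contributes the real part of
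\[
B\Big(\frac{\omega^r}{1+u_j\omega}+o(1)\Big),\qquad B=e^{\ell S(t_*)}\sqrt{\frac2{\pi\ell(1-\omega^2)}}.
\]

For the rest of the contour we use the inequality
\[
\log|1+y|\le\re(y-y^2/2)+C|y|^2\min(|y|,1),
\]
valid for all complex $y$. Sum it over $y=u_kt$ with $k\ne j$, and note that $u_j^2\le1+\ell\lambda=o(\ell)$. Uniformly in $j$ and $\psi$, the logarithm of the modulus of the integrand, divided by $\ell$, is at most
\[
b\cos\psi-\tfrac12\cos2\psi+o(1)=\re S_\infty(\omega)-(\cos\psi-\cos\phi)^2+o(1).
\]
Since $\ell^{-1}\log|B|\to\re S_\infty(\omega)$, the rest of the contour contributes $o(|B|)$.

Taking $r=j=0$ and using $c_\ell=0$, we get $\re B=o(|B|)$. Therefore $|c_{\ell-1}|=|B|(\sin\phi+o(1))\ne0$ and
\begin{equation}\label{eq:ratio}
\frac{e_{\ell-r}(\bu^{(j)})}{c_{\ell-1}}=\frac1{\sin\phi}\im\frac{\omega^r}{1+u_j\omega}+o(1)\qquad(r=1,2,3).
\end{equation}
All these ratios are bounded. This bounds $\rho_1$ and $W_j$, and it gives the second estimate because $W_j-1+\rho_1u_j=u_j^2e_{\ell-3}(\bu^{(j)})/c_{\ell-1}$.

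The main term of \eqref{eq:ratio} is $1/(1+bu_j+u_j^2)$ for $r=1$, and $(b+u_j)/(1+bu_j+u_j^2)$ for $r=2$. Use the first when $|u_j|\ge1$, and the second with \eqref{eq:delete} when $|u_j|<1$. This gives the last estimate with $b$ in place of $P_1$. Replacing $b$ by $P_1$ costs $O(|b-P_1|\min(|u_j|,1))$.
\end{proof}

We now translate these lemmas into bounds on the Jacobian.

\begin{proposition}\label{prop:jac}
For $\delta\in(0,1)$ there are $\eta_0,C>0$ and a nondecreasing function $\eps_1$ with $\eps_1(0+)=0$ such that the following holds. Let $\bx$ be standard, with $\eta=\eta(\bx)\le\eta_0$, and let $\zeta=\zeta_i(\bx)$. Assume one of
\[
\mathrm{(E)}\quad\theta\|\bx\|_\infty\le\delta,\qquad\qquad\mathrm{(B)}\quad|\zeta|\le2\delta\theta.
\]
Then $\zeta$ is a simple root, $|\zeta|\le3\theta$, and $\bw=N\nabla\zeta_i(\bx)$ satisfies $|w_j|\le C$ and
\begin{equation}\label{eq:J1}
|w_j-1-\zeta x_j|\le C\theta\big[\eta(1+|x_j|)+|x_j|\min(\theta|x_j|,1)\big].
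\end{equation}
Under \textup{(E)}, writing $m_k=m_k(\bx)$,
\begin{equation}\label{eq:J2}
\Big|w_j-1-\zeta x_j-\Big(\zeta^2-\frac{\ell-1}N\Big)(x_j^2-m_3x_j-1)\Big|\le C\theta^3\big[m_4(1+|x_j|)+|x_j|^3\big].
\end{equation}
Under \textup{(B)},
\begin{equation}\label{eq:J3}
\Big|w_j-\frac1{1-\zeta x_j+\theta^2x_j^2}\Big|\le\eps_1(\eta)\min\big(\theta(1+|x_j|),1\big).
\end{equation}
\end{proposition}

\begin{proof}
For $|z|\le3\theta$, consider $\bu=\theta(z-\bx)$. Then $P_1=z/\theta$ and $P_2=1+z^2$, and $\lambda=z^2+\eta(z-\bx)\le C\eta$ by \eqref{eq:eta}. Under (E), we also have $\|\bu\|_\infty\le(1+\delta)/2$ if $\eta_0$ is small.

Under (E), take $z=3\theta$. Lemma \ref{lem:edge}(1) gives $e_k(z-\bx)>0$ for $0\le k\le\ell$. Hence, for $t\ge0$,
\[
e_\ell(z+t-\bx)=\sum_{k=0}^\ell\binom{N-k}{\ell-k}e_k(z-\bx)\,t^{\ell-k}>0 .
\]
The same argument applies to $-\bx$. So $|\zeta|\le3\theta$ under either assumption.

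Now take $z=\zeta$, so that $c_\ell=0$. Lemma \ref{lem:edge} or Lemma \ref{lem:bulk} gives $c_{\ell-1}\ne0$. Since $\partial_ze_\ell(z-\bx)=(N-\ell+1)e_{\ell-1}(z-\bx)$, the root is simple, and implicit differentiation yields
\[
w_j=\frac N{N-\ell+1}W_j,\qquad\frac N{N-\ell+1}=1+O(\theta^2).
\]
Thus $|w_j|\le C$. Under (B), the function $u\mapsto1/(1+P_1u+u^2)$ is uniformly Lipschitz, and $u_j=-\theta x_j+O(\theta^2)$. So \eqref{eq:J3} follows from Lemma \ref{lem:bulk} and $\theta\le3\eta$.

Let $\Pi\bv=\bv-\av\bv-\av{\bv\bx}\bx$. This projection annihilates constants and $\bu$, and $\Pi\bw=\bw-1-\zeta\bx$ by \eqref{eq:euler}. By either lemma, $r_j=W_j-1+\rho_1u_j$ satisfies
\[
|r_j|\le C|u_j|\min(|u_j|,1)\le C\theta^4+C\theta|x_j|\min(\theta|x_j|,1).
\]
Hence $\av{|\mathbf r|}+\av{|\mathbf r\bx|}\le C\theta\eta$. Since $\Pi\bw=\frac{N}{N-\ell+1}\Pi\mathbf r$, we obtain \eqref{eq:J1}.

Under (E), we have $r_j=\rho_2u_j^2+O(\theta^3(1+|x_j|^3))$. After applying $\Pi$, the error term is bounded by the right side of \eqref{eq:J2}. Moreover $\Pi(\bu^2)=\theta^2(\bx^2-m_3\bx-1)$, and by Lemma \ref{lem:edge} and \eqref{eq:eta},
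\[
\frac N{N-\ell+1}\,\theta^2\rho_2=\zeta^2-\frac{\ell-1}N+O(\theta^3\sqrt{m_4}).
\]
This gives \eqref{eq:J2}, because $m_4\ge1$, $|m_3|\le\sqrt{m_4}$ and $\sqrt{m_4}\,x_j^2\le m_4|x_j|+|x_j|^3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:det}]
Let $\by$ consist of the roots of $\He_N$ divided by $\sqrt{N-1}$. It is standard, $\|\by\|_\infty\le2$, and
\begin{equation}\label{eq:start}
\zeta_i(\by)=h_i/\sqrt{N-1}=\theta b_i+O(\theta^3).
\end{equation}
Arrange $\bx$ and $\by$ in increasing order. Then $\av{\bx\by}\ge0$ by Chebyshev's sum inequality. So for $s\in[0,1]$, the vector $s\bx+(1-s)\by$ has variance $\sigma_s^2\ge s^2+(1-s)^2$. Let $\bv=\bv(s)$ be its standardization. Then $\bv'=(\bx-\by-\av{\bv(\bx-\by)}\bv)/\sigma_s$, and
\[
|v_j|\le|x_j|+2,\qquad|v_j'|\le C(|x_j|+2),\qquad\av{\bv'}=\av{\bv\bv'}=0.
\]
In particular $\eta(\bv)\le C\eta(\bx)$ and $m_4(\bv)\le Cm_4(\bx)$.

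Put $\zeta(s)=\zeta_i(\bv(s))$ and $\delta'=(1+\delta)/2$. Wherever Proposition \ref{prop:jac} applies to $\bv(s)$ with parameter $\delta'$,
\begin{equation}\label{eq:ode}
\zeta'(s)=\av{\bw\bv'}=\av{(\bw-1-\zeta(s)\bv)\bv'},
\end{equation}
and \eqref{eq:J1} gives $|\zeta'(s)|\le C\theta\eta(\bx)$.

If $\theta\|\bx\|_\infty\le\delta$ and $\eta_0$ is small, then (E) holds along the whole path. If $i\in I_\delta$, then (B) holds at $s=0$. On the largest interval $[0,s_*]\subset[0,1]$ where it holds, we have $|\zeta(s)|\le2\delta\theta+C\theta\eta_0<2\delta'\theta$. By continuity, $s_*=1$. In both cases, integration and \eqref{eq:start} prove part (1).

For part (2), insert \eqref{eq:J2} into \eqref{eq:ode}:
\[
\zeta'(s)=\Big(\zeta(s)^2-\frac{\ell-1}N\Big)\av{\bv^2\bv'}+O(\theta^3m_4(\bx)).
\]
By the preceding paragraph and \eqref{eq:eta}, $\zeta(s)^2=h_i^2/N+O(\theta^3\sqrt{m_4(\bx)})$. Also $|\av{\bv^2\bv'}|\le C\sqrt{m_4(\bx)}$. Therefore
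\[
\zeta'(s)=\frac{h_i^2-\ell+1}{3N}\,\frac{\dd}{\dd s}m_3(\bv(s))+O(\theta^3m_4(\bx)).
\]
Integrate, use $m_3(\by)=0$ and \eqref{eq:start}, and multiply by $\sqrt N$.
\end{proof}

\section{Proofs of the central limit theorems and their converses}

We join the sample to the quantiles by the monotone coupling. Let $\bX$ be the vector of increasing order statistics of $X_1,\dots,X_N$, and let $\bx(s)=s\bX+(1-s)\bq$. Write $F_N$ and $Q_N$ for the empirical distribution functions of $\bX$ and $\bq$, and $T(t)=\P(|X|\ge t)$. Set
\[
\Delta=|F_N-F|,\qquad D=\int(1+|t|)\Delta(t)\,\dd t,\qquad H=\theta+\eta(\bX)+\eta(\bq).
\]
From now on constants may also depend on $\mu$.

The number $NQ_N(t)=\lfloor NF(t)+1/2\rfloor$ is an integer nearest to $NF(t)$, and $NF_N(t)$ is binomial. Hence
\begin{equation}\label{eq:Delta}
\begin{gathered}
|F_N-Q_N|\le2\Delta,\qquad|Q_N(t)-F(t)|\le\min(1/N,T(|t|)),\\
\E\Delta(t)\le\min\big(\sqrt{T(|t|)/N},\,2T(|t|)\big).
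\end{gathered}
\end{equation}
An integer nearest to $v\ge0$ is at most $2v$, so also
\begin{equation}\label{eq:qtail}
\#\{j:|q_j|>t\}\le2N\,\P(|X|>t).
\end{equation}
Thus $\E H\le\theta+3\E[X^2\min(\theta|X|,1)]$. If $\ell=o(N)$, dominated convergence gives $\E H\to0$ and $\E D\to0$.

\begin{lemma}\label{lem:path}
Let $\ell=o(N)$ and $\delta\in(0,1)$. Let $J=I_\delta$, or assume \eqref{eq:tail} and let $J=\{1,\dots,\ell\}$. With probability tending to one, the following hold for all $i\in J$.
\begin{enumerate}
\item For all $s\in[0,1]$ and all $j$,
\[
|\hat x_j(s)-x_j(s)|\le CD(1+|x_j(s)|),\quad\eta(\hat\bx(s))\le CH,\quad|\zeta_i(\hat\bx(s))-\theta b_i|\le C\theta H.
\]
Proposition \ref{prop:jac} applies to $\hat\bx(s)$ with parameter $(1+\delta)/2$, under \textup{(B)} for the first choice of $J$ and under \textup{(E)} for the second.
\item Let $\bw(s)=N\nabla\zeta_i(\bx(s))$. Suppose that $f$ is a primitive of a bounded measurable function $f'$, and that $|w_j(s)-1-f'(x_j(s))|\le g(x_j(s))$ for all $j$ and $s$, where $g\ge0$ is measurable. Then
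\[
\Big|\frac{z_i-\gamma_i}{\sqrt N}-\int f\,\dd(F_N-Q_N)\Big|\le2\int g\Delta\,\dd t.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\bX$ and $\bq$ are both increasing, for almost every $t$ exactly $N|F_N(t)-Q_N(t)|$ of the paths $x_j(\cdot)$ cross $t$. So for measurable $g\ge0$,
\begin{equation}\label{eq:coupling}
\int_0^1\av{g(\bx(s))\,|\bX-\bq|}\,\dd s=\int g\,|F_N-Q_N|\,\dd t\le2\int g\Delta\,\dd t.
\end{equation}
Integration by parts gives $|m_1(\bX)|+|m_2(\bX)-1|\le2D$. With \eqref{eq:coupling}, it follows that $|m_1(\bx(s))|+|m_2(\bx(s))-1|\le CD$ for every $s$. This proves the first bound of (1) when $D$ is small. The second follows from it and from $\eta(\bx(s))\le\eta(\bX)+\eta(\bq)$.

Under \eqref{eq:tail}, a union bound and \eqref{eq:qtail} show that, with probability tending to one, $\theta\|\bx(s)\|_\infty\le\delta$ for all $s$. Then $\theta\|\hat\bx(s)\|_\infty\le(1+\delta)/2$ when $D$ is small. For either choice of $J$, Theorem \ref{thm:det}(1) now gives the third bound. That bound implies (B) when $i\in I_\delta$ and $H$ is small.

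Finally,
\[
\frac{z_i-\gamma_i}{\sqrt N}-\int f\,\dd(F_N-Q_N)=\int_0^1\av{(\bw(s)-1-f'(\bx(s)))(\bX-\bq)}\,\dd s,
\]
so (2) follows from \eqref{eq:coupling}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
We prove (1) and (2) together. Since $\E|X|^3<\infty$, we have $1\le H/\theta=O_\P(1)$. Work on the event of Lemma \ref{lem:path} and write $x_j=x_j(s)$. By \eqref{eq:J1},
\[
|w_j-1-\theta b_ix_j|\le C\theta(H+D)(1+|x_j|)+C\theta^2(1+|x_j|)^2.
\]
We use this bound when $\theta|x_j|\le1$, and $|w_j-1|\le C$ otherwise. With $\chi(t)=\min(t^2,\theta^{-2})$, Lemma \ref{lem:path}(2) then applies to $f=\theta b_i\chi/2$ and
\[
g(t)=C(H/\theta)\min\big(\theta^2(1+|t|)^2,1\big)+C\theta D(1+|t|).
\]
Multiplying by $\sqrt N/\theta$, we find that for all $i\in J$,
\begin{equation}\label{eq:lin}
\bigg|\sqrt{\frac N\ell}(z_i-\gamma_i)-\frac{b_i}2\sqrt N\int\chi\,\dd(F_N-Q_N)\bigg|\le C\frac H\theta U+C\sqrt ND^2,
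\end{equation}
where $U=\sqrt N\theta^{-1}\int\min(\theta^2(1+|t|)^2,1)\Delta(t)\,\dd t$.

Because $m_4(\mu)<\infty$, the function $\beta(t)=(1+t)^2\sqrt{T(t)}$ is bounded and tends to $0$ at infinity. By \eqref{eq:Delta}, the substitution $v=\theta(1+|t|)$ and dominated convergence,
\[
\E U\le2\int_\theta^\infty\min(1,v^{-2})\,\beta(v/\theta-1)\,\dd v\to0.
\]
Also $\E\Delta(t)\le2N^{-1/3}T(|t|)^{2/3}$ by \eqref{eq:Delta}, so $\E D=O(N^{-1/3})$. Hence the right side of \eqref{eq:lin} is $o_\P(1)$.

The variable $\sqrt N\int\chi\,\dd(F_N-F)-\xi_N$ is centered, with variance at most $\E[X^4\mathbf 1_{\theta|X|>1}]\to0$. For the deterministic part, \eqref{eq:Delta} and the substitution $|t|=N^{1/4}v$ give
\begin{equation}\label{eq:bias}
\sqrt N\int(1+|t|)|Q_N-F|\,\dd t\le\frac4{\sqrt N}+4\int_0^\infty v\min\big(1,NT(N^{1/4}v)\big)\dd v\to0.
\end{equation}
Here we used that $NT(N^{1/4}v)$ tends to $0$ and is at most $m_4(\mu)v^{-4}$. Since $|\chi'(t)|\le2|t|$, this proves \eqref{eq:clt}.

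By \eqref{eq:bias}, both $\av\bq$ and $\sigma(\bq)-1$ are $o(N^{-1/2})$. By \eqref{eq:qtail}, $\eta(\hat\bq)=O(\theta)$, and under \eqref{eq:tail} eventually $\theta\|\hat\bq\|_\infty\le(1+\delta)/2$. Theorem \ref{thm:det}(1) therefore gives $\gamma_i=\sigma(\bq)\sqrt N\zeta_i(\hat\bq)=h_i+O(\ell/\sqrt N)$ on $J$.

For (3), let $\ell=o(\sqrt N)$. The left side of \eqref{eq:tail} is at most $m_4(\mu)\delta^{-4}\ell^2/N$, which tends to $0$. So Theorem \ref{thm:det}(2) applies to $\hat\bX$ with probability tending to one. We have
\[
\sigma(\bX)=1+\frac{\xi_N}{2\sqrt N}+O_\P(N^{-1}),\quad m_4(\hat\bX)=O_\P(1),\quad m_3(\hat\bX)=m_3(\mu)+o_\P(N^{-1/4}).
\]
The last relation uses the Marcinkiewicz--Zygmund law: since $X^3\in L^{4/3}$, the sum $\sum_{j\le N}(X_j^3-m_3(\mu))$ is almost surely $o(N^{3/4})$. As $z_i=\sigma(\bX)\sqrt N\zeta_i(\hat\bX)$, uniformly in $i$ we get
\[
z_i=h_i+\frac{m_3(\mu)}{3\sqrt N}(h_i^2-\ell+1)+\frac{h_i\xi_N}{2\sqrt N}+o_\P(\ell N^{-3/4})+O_\P(\ell^{3/2}/N).
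\]
Both error terms are $o_\P(\sqrt{\ell/N})$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fixed}]
The first limit is Theorem \ref{thm:clt}(3). Up to $O_\P(1/N)$, the difference $\tilde p_{\ell,N}-\He_\ell$ is the polynomial of degree less than $\ell$ that takes the value $-(z_i-h_i)\He_\ell'(h_i)$ at each $h_i$. Hermite's equation $\He_\ell''=x\He_\ell'-\ell\He_\ell$ gives
\[
\He_\ell''(h_i)=h_i\He_\ell'(h_i),\qquad\He_\ell'''(h_i)=(h_i^2-\ell+1)\He_\ell'(h_i).
\]
The second limit follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Comparing the leading coefficients of $p_N$ and $p_N^{(N-\ell)}$ gives
\begin{equation}\label{eq:moments}
\begin{aligned}
\frac1\ell\sum_iz_i^2&=\frac{N(\ell-1)}{N-1}\,\sigma(\bX)^2,\\
\frac1\ell\sum_iz_i^3&=\frac{N^{3/2}(\ell-1)(\ell-2)}{(N-1)(N-2)}\,\av{(\bX-\bar X)^3}.
\end{aligned}
\end{equation}
We also need a standard symmetrization bound. Let $Y_j$ be iid, and let $\varphi_N$ be the characteristic function of $N^{-1/2}\sum_{j\le N}Y_j-d_N$ with $d_N$ deterministic. Then $-\log|\varphi_N(t)|^2\ge N\E[1-\cos(t(Y_1-Y_2)/\sqrt N)]$. By Fatou's lemma, along any subsequence,
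\begin{equation}\label{eq:fatou}
t^2\var Y_1\le\liminf\big(-\log|\varphi_N(t)|^2\big)\qquad(t\ne0).
\end{equation}

(1) By \eqref{eq:moments} and the triangle inequality for the Euclidean norm, $\sigma(\bX)$ is within $O_\P(N^{-1/2})$ of a deterministic sequence. Since $\sigma(\bX)\to1$ and $\bar X^2=O_\P(1/N)$, the sequence $\xi_N-d_N$ is tight for some deterministic $d_N$. So for $Y_j=X_j^2$ there is $t>0$ with $|\varphi_N(t)|\ge1/2$ for all $N$. Now \eqref{eq:fatou} gives $\var X^2<\infty$.

(2) Suppose that \eqref{eq:tail} fails for some $\delta>1$. After passing to a subsequence, and replacing $X$ by $-X$ if necessary, $N\P(X>\delta/\theta)\ge c>0$. The left side is at most $\ell\,\E[X^2\mathbf 1_{\theta|X|>1}]=o(\ell)$, so $\ell\to\infty$. Moreover, $M=\max_jX_j$ exceeds $\delta/\theta$ with probability at least $1-e^{-c}$.

Let $G$ be the $(N-\ell-1)$-th derivative of $p_N(x)/(x-M)$. Its roots satisfy $M\ge y_1\ge\dots\ge y_\ell$. By Leibniz's rule,
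\[
\frac{p_N^{(N-\ell)}(x)}{G(x)}=N-\ell-\sum_k\frac{M-x}{x-y_k}=N-\sum_k\frac{M-y_k}{x-y_k}.
\]
Thus the $\zeta_k$ are the eigenvalues of $\operatorname{diag}(y_k)+vv^{\mathrm T}$, where $v_k^2=(M-y_k)/N$. In particular $\zeta_k\ge y_k\ge\zeta_{k+1}$.

Fix $b\in(2,\delta+1/\delta)$. By hypothesis, $\zeta_k/\theta=b_k+o_\P(1)$ uniformly in $k$. So $\zeta_1<b\theta$ with probability tending to one, and then the quotient above is positive at $x=b\theta$. If also $M>\delta/\theta$, it follows that
\[
(\delta-b\theta^2)\,\frac1\ell\sum_{k=2}^\ell\frac1{b-\zeta_k/\theta}<1.
\]
By the semicircle law for the $b_k$, the left side tends in probability to $\delta(b-\sqrt{b^2-4})/2$. This exceeds $1$ because $b<\delta+1/\delta$, a contradiction.

(3) Suppose that \eqref{eq:clt} holds with the centering $g_i$, and pass to a subsequence on which $\ell/N$ has a positive limit. Uniformly in $i$,
\[
z_i/\sqrt\ell=g_i/\sqrt\ell+N^{-1/2}\big(b_i\xi_N/2+o_\P(1)\big),
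\]
and $\ell^{-2}\sum g_i^2$ is bounded by \eqref{eq:moments}. Cube this relation and average over $i$. Compare the result with \eqref{eq:moments}, using $\av{(\bX-\bar X)^3}=\av{\bX^3-3\bX}+o_\P(N^{-1/2})$. We obtain
\[
N^{-1/2}\sum_{j\le N}(X_j^3-3X_j)=d_N+d_N'\xi_N+o_\P(1),
\]
with $d_N,d_N'$ deterministic and $d_N'$ bounded. Along a further subsequence $d_N'\to d'$. Then \eqref{eq:fatou} shows that $X^3-d'X^2-3X$ is almost surely constant. So $\mu$ is supported on at most three points, a contradiction.
\end{proof}

\section{Proof of Theorem \ref{thm:heavy}}

Let $a_N$ equal $\Lambda_N^{2/\alpha}$, $1$ and $\Lambda_N^{1/2}$ in cases (1), (2) and (3) respectively. Since $\alpha<4$ and $\theta\to0$, in every case
\begin{equation}\label{eq:small}
\sqrt N\theta^2=o(a_N).
\end{equation}
Define $\gamma_i^*=\gamma_i+\ell^{-1/2}\sum_j\big(\E\Psi_{b_i}(\theta X)-\Psi_{b_i}(\theta q_j)\big)$. We first reduce each bulk root to a sum of independent variables.

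\begin{lemma}\label{lem:heavy}
Under the assumptions of Theorem \ref{thm:heavy}, for every $\delta\in(0,1)$,
\[
\max_{i\in I_\delta}\Big|\sqrt\ell\,(z_i-\gamma_i^*)-\sum_{j=1}^N\big(\Psi_{b_i}(\theta X_j)-\E\Psi_{b_i}(\theta X)\big)\Big|=o_\P(a_N).
\]
\end{lemma}

\begin{proof}
For $b$ in a compact subset of $(-2,2)$, the function $k(b,v)=1/(1-bv+v^2)$ satisfies $|\partial_bk|\le C\min(|v|,1)$ and $|\partial_vk|\le C/(1+|v|)$. So \eqref{eq:J3} and Lemma \ref{lem:path}(1) give
\[
|w_j(s)-1-\Psi_{b_i}'(\theta x_j(s))|\le C\big(\eps_1(CH)+H+D\big)\min\big(\theta(1+|x_j(s)|),1\big).
\]
The prefactor is $o_\P(1)$. Apply Lemma \ref{lem:path}(2) with $f(t)=\Psi_{b_i}(\theta t)/\theta$, and multiply by $N\theta=\sqrt{N\ell}$. It remains to show that
\[
N\theta\int\min\big(\theta(1+|t|),1\big)\,\E\Delta(t)\,\dd t=O(a_N).
\]
The range $|t|\le1$ contributes $O(\sqrt N\theta^2)$, which is covered by \eqref{eq:small}. For the rest, use \eqref{eq:Delta}, the bound $T(t)\le Ct^{-\alpha}$ and the substitution $u=\theta|t|$. The contribution is at most
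\[
C\int_0^\infty\min(u,1)\min\big(\Lambda_N^{1/2}u^{-\alpha/2},\Lambda_Nu^{-\alpha}\big)\,\dd u .
\]
As $2<\alpha<4$, this is $O(\Lambda_N^{1/2})$. It is also $O(\Lambda_N^{2/\alpha})$, as one sees by bounding $\min(u,1)$ by $u$ and substituting $u=\Lambda_N^{1/\alpha}v$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:heavy}]
Take finitely many index sequences $i_k$ with $b_{i_k}\to b^{(k)}\in(-2,2)$, and real numbers $t_k$. Put
\[
\Phi_N=\sum_kt_k\Psi_{b_{i_k}},\qquad\Phi=\sum_kt_k\Psi_{b^{(k)}},\qquad \bar b=\sum_kt_kb^{(k)}.
\]
By Lemma \ref{lem:heavy}, it suffices to find the limit of $(\E e^{\ii(Y-\E Y)})^N$, where $Y=\Phi_N(\theta X)/a_N$.

We have $|\Phi_N'(u)|\le C\min(|u|,1)$ and $|\Phi_N(u)|\le C\min(u^2,|u|)$. Hence $N(\E Y)^2\to0$ by \eqref{eq:small}. Let $\Omega(y)=e^{\ii y}-1-\ii y$. If $N\E\Omega(Y)$ converges, the required limit is therefore $\exp(\lim N\E\Omega(Y))$.

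Let $L_N=N^{1/\alpha}$ in case (1) and $L_N=1/\theta$ otherwise, and put $f_N(v)=\Phi_N(\theta L_Nv)/a_N$. Then
\[
N\E[\Omega(Y)\mathbf 1_{X>0}]=\int_0^\infty\Omega'(f_N(v))f_N'(v)\,N\P(X>L_Nv)\,\dd v,
\]
and similarly for $X<0$. Note that $|\Omega'(y)|\le\min(|y|,2)$.

In case (1) we have $|f_N'(v)|\le Cv$ and $f_N'(v)\to\bar bv$, while $N\P(X>L_Nv)$ tends to $A_+v^{-\alpha}$ and is at most $Cv^{-\alpha}$. In cases (2) and (3) we have $a_Nf_N'\to\Phi'$ and $\Lambda_N/a_N^2$ converges, while $\Lambda_N^{-1}N\P(X>L_Nv)$ tends to $A_+v^{-\alpha}$ and is at most $Cv^{-\alpha}$. In all cases the integrand is bounded by $C\min(v^3,v)v^{-\alpha}$, which is integrable.

By dominated convergence and integration by parts, $N\E\Omega(Y)$ tends in the three cases to
\[
\int\Omega(\bar bu^2/2)\,\dd\nu(u),\qquad\Lambda\int\Omega(\Phi)\,\dd\nu,\qquad-\frac12\int\Phi^2\,\dd\nu .
\]
These are the joint log-characteristic functions of the stated limits at $(t_k)$.
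\end{proof}

\end{document}
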